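# The Size of Ideal Power-Indexed Formulations for Wireless Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $k$ transmitters chooses among $n$ power values, the coverage condition of a receiver is a knapsack constraint with $k$ generalized upper bound (GUB) constraints. For one server and one interferer, $O(n)$ inequalities are known to describe its convex hull. We determine what each further interferer costs. For fixed $k$, GUB cover inequalities written for two halves of the transmitters give an extended formulation of size $O(n^{\lceil k/2\rceil})$. Our main result is that this is optimal up to a constant factor, even if second-order cones and semidefinite blocks of bounded order are allowed. The lower bound applies to power values equally spaced over a fixed range, in watts or in decibels. It holds for every nondegenerate instance with two or three interferers, and for all but an arbitrarily small fraction of the nondegenerate instances with more. If instead the step in decibels is fixed and the range grows, size $O(n)$ suffices for every fixed $k$.

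## 1. Introduction

A receiver of a wireless network is covered when the signal of its server is sufficiently stronger than the noise and the other signals together. Planners enforce this condition by choosing the power of each transmitter, usually from a finite list. The resulting 0-1 programs contain one coverage condition for each receiver and candidate server, so one would like a formulation of this condition that is both tight and small.

Fix a receiver, a set $B$ of $k$ transmitters and a server $\beta\in B$. Let $0\le P_1<\dots<P_n$ be the power values and $L=\{1,\dots,n\}$ the power levels. A *configuration* $y\in L^B$ gives a level to each transmitter. It is *feasible* if it satisfies the signal-to-interference (SIR) inequality

$$w(y):=\sum_{b\in B}w_b(y_b)\le\delta,\qquad w_b(l)=\begin{cases}-a_\beta P_l&\text{if } b=\beta,\\ a_bP_l&\text{otherwise.}\end{cases}\tag{1}$$

Here the $a_b>0$ are scaled fading coefficients and $\delta$ accounts for the noise. Let $z(y)$ be the 0-1 vector with $z_{bl}=1$ exactly when $y_b=l$. It satisfies the GUB constraints $\sum_l z_{bl}=1$. The *GUB knapsack polytope* of (1) is

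$$K=\operatorname{conv}\{z(y):w(y)\le\delta\}.$$

D'Andreagiovanni, Mannino and Sassano (2013) built their Power-Indexed formulation by replacing (1) with the GUB cover inequalities of Wolsey (1990). Extending a result of Wolsey, they showed that for a single interferer at most $n$ of these inequalities, together with the trivial ones, give the convex hull. Further interferers are handled by separation. We ask how large an *ideal* formulation, one that projects exactly onto $K$, must be when there are several interferers. Its least number of inequalities, with any auxiliary variables and equations allowed, is the *extension complexity* $\operatorname{xc}(K)$.

The known lower bounds for knapsack polytopes address a different regime. Pokutta and Van Vyve (2013) constructed knapsacks with $N$ items and extension complexity $2^{\Omega(\sqrt N)}$, and Pelleriti and Pokutta (2026) recently obtained $2^{\Omega(N)}$, also for semidefinite formulations. Grouping the items into $k$ classes turns the latter result into a bound $n^{ck}$, for an unspecified $c>0$ and specially constructed weights. This does not identify the exponent, nor does it exclude linear size for small $k$. Fooling sets cannot prove more than $O(n^2)$, since $K$ has dimension $O(n)$ (Fiorini et al. 2013).

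The exponent that we find is familiar from the $k$-SUM problem, where it is attained by the meet-in-the-middle method of Horowitz and Sahni (1974). Erickson (1999) proved it optimal for linear decision trees whose queries involve $k$ numbers, while Kane et al. (2019) obtained nearly linear depth with slightly larger queries. Neither result concerns linear programs.

To state our results, fix a range $0\le P_{\min}<P_{\max}$ and a constant $\sigma>0$. A power set is *regular* if $P_1=P_{\min}$, $P_n=P_{\max}$ and

$$\sigma/n\le P_{l+1}-P_l\le 1/(\sigma n)\qquad(l<n).$$

For suitable $\sigma$, equal spacing in watts is regular for all $n\ge2$, and so is equal spacing in decibels if $P_{\min}>0$. An instance $(a,\delta)$ is *proper* if $\min_y w(y)<\delta<\max_y w(y)$. This condition depends only on the range. When it fails, $K$ is empty, a point or a product of simplices.

**Theorem 1.** *Fix $k\ge3$.*

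1. *For every instance and every power set, $\operatorname{xc}(K)\le n^{\lceil k/2\rceil}+2n^{\lfloor k/2\rfloor}+2$.*
2. *Let $(a,\delta)$ be drawn from any probability density on the proper instances. For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that, for every regular power set with $n\ge n_0$,*
$$\Pr\big[\operatorname{xc}(K)\ge c\,n^{\lceil k/2\rceil}\big]\ge1-\varepsilon.$$
3. *For every fixed proper instance, $\operatorname{xc}(K)=\Omega(n^2)$ over regular power sets.*

Thus the optimal size is $\Theta(n^2)$ for two or three interferers, typically $\Theta(n^3)$ for four or five, and so on. The lower bounds persist if a switched-off level is added, because $K$ is a face of the new polytope. They also hold for a class of conic formulations described in Section 3. To our knowledge, they are the first tight bounds for any fixed number $k\ge3$ of GUB constraints.

The proof is a covering argument in the tradition of Yannakakis (1991), and it borrows from several sources. Valid inequalities are pulled back from a small group, as in Gomory (1969), through almost linear hash functions like those used for 3SUM by Baran et al. (2008). We use a linear variant of the sunflowers of Erdős and Rado (1960), which Razborov (1985) brought to monotone lower bounds. Measuring a convex constraint by its chains of faces is due to Saunderson (2020).

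In Section 2 we construct the formulation. In Section 3 we prove a lower bound for arbitrary GUB knapsack polytopes, in terms of the number of their *critical* configurations. In Section 4 we count these configurations for regular power sets, and we show that a fixed step in decibels behaves differently.

## 2. A meet-in-the-middle formulation for the SIR inequality

In network design, (1) is imposed only when a binary service variable $u$ equals 1. We therefore describe

$$K^+=\operatorname{conv}\big(\{(1,z(y)):w(y)\le\delta\}\cup\{(0,z(y)):y\in L^B\}\big).$$

Since $K$ is the face $u=1$ of $K^+$, Theorem 1 will hold for both polytopes.

Split $B$ into $B_1$ and $B_2$, with $|B_1|=\lfloor k/2\rfloor$, and regard each half as a single transmitter. For $p\in L^{B_1}$ and $s\in L^{B_2}$, let $w(p)$ and $w(s)$ be the corresponding partial sums in (1). Introduce variables $\lambda_p,\nu_s\ge0$ and impose

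$$\sum_p\lambda_p=\sum_s\nu_s=1,\qquad 0\le u\le1,\tag{2}$$

$$z_{bl}=\sum_{p:\,p_b=l}\lambda_p\quad(b\in B_1),\qquad z_{bl}=\sum_{s:\,s_b=l}\nu_s\quad(b\in B_2),\tag{3}$$

$$u+\sum_{p':\,w(p')\ge w(p)}\lambda_{p'}+\sum_{s:\,w(s)>\delta-w(p)}\nu_s\le2\qquad(p\in L^{B_1}).\tag{4}$$

The inequalities (4) are the single-interferer GUB covers of D'Andreagiovanni et al. (2013), applied to the two halves. We give a direct proof of exactness that includes the GUB equations.

**Proposition 1.** *The nonnegative solutions of (2)–(4) project onto $K^+$. In particular, part 1 of Theorem 1 holds.*

*Proof of Proposition 1.* A vertex of $K^+$ lifts to a solution in which $\lambda$ and $\nu$ are unit vectors. Indeed, if both sums in (4) equal 1, the configuration is infeasible, and so $u=0$.

Conversely, take any solution. Partition $[0,1)$ into intervals of lengths $\lambda_p$, in nondecreasing order of $w(p)$, and let $p(\tau)$ be the index of the interval containing $\tau$. Define $s(\tau)$ in the same way. Draw $\tau$ uniformly from $(0,1)$. If $\tau<u$, output service 1 and the configuration $(p(\tau),s(u-\tau))$. Otherwise output service 0 and $(p(\tau),s(\tau))$. By (3), the expected incidence vector is $(u,z)$.

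Suppose that $\tau<u$ and that neither $\tau$ nor $u-\tau$ is an endpoint of an interval. For $p=p(\tau)$, the first sum in (4) exceeds $1-\tau$. If the output were infeasible, the second sum would exceed $1-(u-\tau)$, and (4) would be violated. Hence the output lies in $K^+$ almost surely. ∎

## 3. The GUB knapsack polytope for several interferers

In this section $k\ge2$, each $b\in B$ may have its own finite set of levels, and the weights $w_b(l)$ are arbitrary real numbers.

We allow formulations $K=\pi(Q_1\cap\dots\cap Q_R)$, where $R\ge1$, the map $\pi$ is affine, and the $Q_i$ are convex sets in a space of any finite dimension. The formulation has *size* $R$. It has *depth* at most $d$ if no $Q_i$ has a strictly increasing chain of more than $d$ nonempty faces. For $d\ge2$, let $\operatorname{xc}_d(K)$ be the least size at depth at most $d$.

A halfspace has depth 2, a second-order cone of any dimension has depth at most 3, and the semidefinite cone of order $r$ has depth $r+1$ (Saunderson 2020). Every face of an affine preimage of a convex set is the preimage of a face. Hence affine substitutions and additional equations do not increase depth. It follows that $\operatorname{xc}_d$ does not increase on passing to a face of $K$, and that $\operatorname{xc}_d(K)\le\operatorname{xc}(K)$ whenever $K$ has more than one point.

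For $\eta>0$, call a configuration $y$ *$\eta$-critical* if

- **(C1)** $\delta-\eta\le w(y)\le\delta$;
- **(C2)** $|w(y')-w(y)|>2k\eta$ for every configuration $y'$ that differs from $y$ in at least one and at most $k/2$ entries.

In words, $y$ is barely feasible, and more than half of the transmitters must change level to reach another configuration of almost the same weight. Let $N(\eta)$ be the number of $\eta$-critical configurations.

**Theorem 2.** *There is a constant $C(k,d)$ such that $\operatorname{xc}_d(K)\ge N(\eta)/C(k,d)$ for every $\eta>0$.*

We first turn near-tightness into an exact integer equation. We then construct random faces that exclude a given vertex, and show that any one set $Q_i$ can account for only a bounded expected number of these exclusions.

### 3.1. Rounding the weights

For a vector $g$ indexed by $B$, with entries in an abelian group, write $g(I)=\sum_{b\in I}g_b$. Call $g$ *irreducible* if $g\ne0$, $g(B)=0$, and $g(I)\neq0$ for every nonempty $I\subseteq\operatorname{supp}g$ with $|I|\le k/2$. An irreducible vector satisfies

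$$|\operatorname{supp}g|>k/2,\qquad g(I)\ne0\ \text{ for }\ \emptyset\ne I\subsetneq\operatorname{supp}g.\tag{5}$$

The second statement holds because either $I$ or its complement in the support has at most $k/2$ elements.

**Lemma 1.** *There are integers $m_b(l)$ and a set $V$ of at least $(4k)^{-k}N(\eta)$ feasible configurations such that, with $v(y)=(m_b(y_b))_{b\in B}$:*

*(a) $\sum_b m_b(y_b)\le0$ for every feasible $y$, with equality for $y\in V$;*

*(b) $v(y)-v(x)$ is irreducible for all distinct $x,y\in V$.*

*Proof of Lemma 1.* Choose $k-1$ shifts $s_b$ independently and uniformly in $[0,4\eta)$, and choose the last so that $\sum_b s_b=\delta-2\eta$. Let

$$m_b(l)=\Big\lfloor\frac{w_b(l)-s_b}{4\eta}\Big\rfloor .$$

For feasible $y$, the $k$ numbers being rounded have sum at most $1/2$. This gives the inequality in (a).

For critical $y$, their sum is also at least $1/4$. With probability $(4k)^{-(k-1)}$, the first $k-1$ of them have fractional part below $1/(4k)$. In that case $\sum_b m_b(y_b)>-1$, so this sum is zero. Let $V$ be the set of critical configurations with sum zero, and fix shifts for which $|V|$ is at least its expectation.

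Let $x,y\in V$ be distinct and $g=v(y)-v(x)$, so that $g(B)=0$. Take any nonempty set $I$ of at most $k/2$ entries in which $x$ and $y$ differ. Let $y'$ agree with $y$ on $I$ and with $x$ elsewhere. Then $g(I)$ differs from $(w(y')-w(x))/(4\eta)$ by less than $k/2$. By (C2) for $x$, the latter number exceeds $k/2$ in absolute value. Hence $g(I)\ne0$, which proves (b). ∎

### 3.2. A family of faces

Let $q=4(4k)^k$, and let $\|t\|$ be the distance from $t$ to the nearest integer. A real number $t$ has *code* $i\in\mathbb Z_q$ if $\|t-i/q\|<1/(kq)$. A number has at most one code, and codes of vectors are taken entrywise. If $k$ numbers sum to zero and all have codes, then their codes sum to zero in $\mathbb Z_q$, because the total error is less than $1/q$.

Let $\Omega$ be the set of irreducible vectors in $\mathbb Z_q^B$. Let $J$ be a disjoint union of blocks $J_c$, one for each $c\in\Omega$, each with $k^2+1$ indices. For $c\in\Omega$, put $c^j=c$ if $j\in J_c$ and $c^j=0$ otherwise. For $c=0$, put $c^j=0$ for all $j$.

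Given $x\in V$ and $\theta\in[0,1)^J$, let $Z(x,\theta)$ be the set of $y\in V$ such that, for some $c\in\Omega$,

$$\theta_j\,(v(y)-v(x))\ \text{ has code }c^j\text{ for all but at most }k\text{ indices }j\in J.\tag{6}$$

**Lemma 2.** *Some face of $K$, possibly empty, contains $z(y)$ for all $y\in Z(x,\theta)$ and does not contain $z(x)$.*

*Proof of Lemma 2.* The admissible labels for a pair $(b,l)$ are $0$ and the vectors $c\in\Omega$ with $c_b\ne0$. Give $(b,l)$ the admissible label $c$ if $\theta_j(m_b(l)-m_b(x_b))$ has code $c^j_b$ for all but at most $k$ indices $j$. The sequences $(c_b^j)_{j\in J}$ of two admissible labels differ on a whole block, and $k^2+1>2k$. Hence a pair gets at most one label. Define

$$f_b(l)=\begin{cases}1/|\operatorname{supp}c|&\text{if }(b,l)\text{ has label }c\in\Omega,\\0&\text{if }(b,l)\text{ has label }0,\\-k&\text{if }(b,l)\text{ has no label.}\end{cases}$$

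We claim that $f(y):=\sum_b f_b(y_b)\le1$ whenever $\sum_b m_b(y_b)=0$. This is clear if some pair $(b,y_b)$ has no label. Suppose that all have labels, and that a label $c\in\Omega$ occurs exactly on the nonempty set $I\subseteq\operatorname{supp}c$.

The $k$ pairs have at most $k^2$ exceptional indices in total, so some $j\in J_c$ is exceptional for none of them. At this index, $\theta_j(m_b(y_b)-m_b(x_b))$ has code $c_b$ for $b\in I$ and code $0$ for $b\notin I$. These $k$ numbers sum to zero, so $c(I)=0$. By (5), $I=\operatorname{supp}c$ and $|I|>k/2$. Thus at most one nonzero label occurs, and it contributes exactly 1. This proves the claim.

By Lemma 1(a), the equation $\sum_{b,l}m_b(l)z_{bl}=0$ defines a face of $K$. By the claim, $\sum_{b,l}f_b(l)z_{bl}=1$ defines a face of that face. If $y$ satisfies (6), its labels are $c$ on $\operatorname{supp}c$ and $0$ elsewhere, so $f(y)=1$. All labels of $x$ are $0$, so $f(x)=0$. ∎

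### 3.3. Sunflowers

We next identify subsets of $V$ that a random face is very likely to meet. Let $\kappa=(2kq)^{-k}/8$. Call a code *sharp* if the error in every entry is less than $1/(2kq)$.

For each $e\in\mathbb Z_q^B$, fix a continuous function $\psi_e:(\mathbb R/\mathbb Z)^B\to[0,1]$ that equals 1 on the vectors with sharp code $e$ and vanishes on the vectors that do not have code $e$. Fix also a real trigonometric polynomial $p_e$ with $|p_e-\psi_e|\le\kappa$ everywhere. Let $\Phi\subset\mathbb Z^B$ be the finite set of frequencies of these polynomials. Let $A$ bound, for each of them, the sum of the absolute values of its coefficients. All these objects depend only on $k$.

A nonempty set $T\subseteq V$ is a *sunflower* if, for every $\xi\in\Phi$, the form $y\mapsto\xi\cdot v(y)$ is either constant or injective on $T$. Nonempty subsets of sunflowers are sunflowers.

**Lemma 3.** *Every nonempty $S\subseteq V$ contains a sunflower with at least $|S|^{1/k}/|\Phi|$ elements.*

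*Proof of Lemma 3.* The map $v$ is injective on $V$ by Lemma 1(b). For real $s\ge1$, we prove the following by induction on $D$: if $v(S)$ has affine dimension at most $D$ and $|S|>(|\Phi|s)^D$, then $S$ contains a sunflower with more than $s$ elements.

The case $D=0$ is vacuous. For $D\ge1$, let $T$ be a maximal subset of $S$ on which all the forms that are nonconstant on $S$ are injective. Then $T$ is a sunflower, and we may assume $|T|\le s$. By maximality, $v(S)$ is covered by at most $|\Phi|s$ hyperplanes, each a level set of a nonconstant form through a point of $v(T)$. One of them contains more than $(|\Phi|s)^{D-1}$ points of $v(S)$. These points have affine dimension at most $D-1$, so induction applies.

Now take $D=k-1$ and $s=|S|^{1/k}/|\Phi|$. If $s\le1$, a singleton suffices. ∎

**Lemma 4.** *Let $T$ be a sunflower with $|T|\ge2$, and let $x\in T$. There is $c\in\Omega$ with the following property. Let $e\in\{0,c\}$, let $\emptyset\ne T'\subseteq T$, and let $\tau$ be uniform in $[0,1)$. Then, with probability at least $1-A^2/(\kappa^2|T'|)$, the vector $\tau(v(y)-v(x))$ has code $e$ for at least $\kappa|T'|$ elements $y\in T'$.*

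*Proof of Lemma 4.* Fix $y_0\in T\setminus\{x\}$ and let $g=v(y_0)-v(x)$. We first find $c\in\Omega$ such that

$$\int_0^1\psi_e(\tau g)\,d\tau\ge4\kappa\qquad\text{for }e\in\{0,c\}.\tag{7}$$

For any $h\in\mathbb Z^B$ and integer $M\ge1$, the set of $\tau$ with $\|\tau h_b\|<1/M$ for all $b$ has measure at least $M^{-k}$. To see this, partition the torus into $M^k$ half-open cubes, take the one whose preimage under $\tau\mapsto\tau h$ is largest, and subtract a fixed point of that preimage.

Taking $h=g$ and $M=2kq$ gives (7) for $e=0$. Taking $h=qg$ and $M=2k$ shows that $\tau g$ has some sharp code on a set of measure at least $(2k)^{-k}$. Delete from this set every $\tau$ such that $\|\tau g(I)\|<1/q$ for some $I$ with $g(I)\ne0$. The deleted measure is at most $2^{k+1}/q=(2k)^{-k}/2$.

For a remaining $\tau$, the code $c$ of $\tau g$ satisfies $c(B)=0$, and $c_b=0$ whenever $g_b=0$. It also satisfies $c(I)\ne0$ whenever $g(I)\ne0$, since $c(I)=0$ would imply $\|\tau g(I)\|<1/q$. As $g$ is irreducible, so is $c$. There are at most $q^k$ codes, so one of them occurs on a set of measure at least $(2kq)^{-k}/2=4\kappa$. This proves (7).

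Now expand

$$X(\tau)=\frac1{|T'|}\sum_{y\in T'}p_e\big(\tau(v(y)-v(x))\big)$$

according to the frequencies $\xi$ of $p_e$. Since $T$ is a sunflower, the form of $\xi$ is constant on $T$ exactly when $\xi\cdot g=0$. These frequencies together contribute the constant $\int_0^1p_e(\tau g)\,d\tau\ge3\kappa$.

For any other $\xi$, the integers $\xi\cdot(v(y)-v(x))$, $y\in T'$, are distinct. By orthogonality, the average of the corresponding exponentials has $L^2$ norm $|T'|^{-1/2}$. The total contribution of these frequencies therefore has $L^2$ norm at most $A|T'|^{-1/2}$.

By Chebyshev's inequality, $X(\tau)\ge2\kappa$ with the stated probability. In that event the corresponding average of $\psi_e$ is at least $\kappa$, and the conclusion follows. ∎

### 3.4. Counting the constraints

*Proof of Theorem 2.* Let $K=\pi(Q_1\cap\dots\cap Q_R)$ have depth at most $d$. For each $y\in V$, fix a point $\hat y\in\bigcap_iQ_i$ with $\pi(\hat y)=z(y)$. For $S\subseteq V$, let $F_i(S)$ be the smallest face of $Q_i$ that contains $\hat y$ for all $y\in S$, with $F_i(\emptyset)=\emptyset$. Say that $Q_i$ *detects* $(x,\theta)$ if $\hat x\notin F_i(Z(x,\theta))$.

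*Every pair $(x,\theta)$ is detected.* This is clear if $Z=Z(x,\theta)$ is empty. Otherwise, let $o$ be the barycenter of the points $\hat y$, $y\in Z$. Then $F_i(Z)$ is the smallest face of $Q_i$ containing $o$, so $o$ lies in its relative interior. If $\hat x\in F_i(Z)$ for all $i$, the segment from $\hat x$ to $o$ can be prolonged beyond $o$ within $\bigcap_iQ_i$. Every face of $K$ containing $\pi(o)$ then contains $z(x)$, which contradicts Lemma 2.

*Each set detects few pairs.* Fix $i$, let $\theta$ be uniform in $[0,1)^J$, and put $\rho=\kappa^{|J|}$. Call a sunflower $T$ *stable* if $F_i(T')=F_i(T)$ for every $T'\subseteq T$ with $|T'|\ge\rho|T|$. An unstable sunflower can be replaced by such a subset with a strictly smaller nonempty face, and this can happen at most $d-1$ times. By Lemma 3, every nonempty $S\subseteq V$ therefore contains a stable sunflower $T$ with

$$|T|\ge\rho^d\,|S|^{1/k}/|\Phi|.\tag{8}$$

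Suppose $|T|\ge2$. Let $x\in T$, and take $c$ from Lemma 4. Starting from $T'=T$, reveal the numbers $\theta_j$ one at a time. If $\theta_j(v(y)-v(x))$ has code $c^j$ for at least $\kappa|T'|$ elements $y\in T'$, keep only those elements. Otherwise leave $T'$ unchanged and call $j$ a *miss*.

Throughout this process $|T'|\ge\rho|T|$. By Lemma 4, the probability of a miss, conditional on the earlier steps, is at most $A^2/(\kappa^2\rho|T|)$. Hence

$$\Pr[\text{more than }k\text{ misses}]\le\binom{|J|}{k+1}\Big(\frac{A^2}{\kappa^2\rho|T|}\Big)^{k+1}.$$

If there are at most $k$ misses, the final set $T'$ lies in $Z(x,\theta)$. Stability then gives $\hat x\in F_i(T)=F_i(T')\subseteq F_i(Z(x,\theta))$, so $Q_i$ does not detect $(x,\theta)$. Together with (8), this yields

$$\Pr[Q_i\text{ detects }(x,\theta)]\le C_1|T|^{-(k+1)}\le C_2|S|^{-1-1/k}\qquad(x\in T),\tag{9}$$

where $C_1$ and $C_2$ depend only on $k$ and $d$. Taking $C_1\ge1$ covers the case $|T|=1$.

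Start with $S=V$ and repeatedly remove such a sunflower until nothing is left. Number the elements of $V$ in reverse order of removal. The $r$th element was removed from a set $S$ with $|S|\ge r$, so (9) gives

$$\sum_{x\in V}\Pr[Q_i\text{ detects }(x,\theta)]\le C_2\sum_{r\ge1}r^{-1-1/k}\le(k+1)C_2.$$

Since every pair is detected, summing over $i$ gives $|V|\le(k+1)C_2R$. Lemma 1 completes the proof. ∎

## 4. Results for the usual power sets

We return to the weights in (1), with $k\ge3$, and fix $d\ge2$. We prove parts 2 and 3 of Theorem 1 in the stronger form with $\operatorname{xc}_d$ in place of $\operatorname{xc}$.

### 4.1. Refining a fixed power range

Throughout this subsection the power set is regular. The proper instances form an open set. Let $\Lambda$ be a compact subset of it. Constants, denoted generically by $C$, may depend on $k$, $d$, $\sigma$, the range and $\Lambda$.

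**Lemma 5.** *There are $c_0>0$ and $C_0\ge1$ such that the following holds for large $n$, with $h=C_0/n$. If $(a,\delta)\in\Lambda$ and $|t-\delta|\le h$, then at least $c_0hn^k$ configurations satisfy $|w(y)-t|\le h/2$.*

*Proof of Lemma 5.* Let $p$ be uniform in $[P_{\min},P_{\max}]^B$, and let $W=\sum_{b\ne\beta}a_bp_b-a_\beta p_\beta$. The density of $W$ is a convolution of $k$ uniform densities. It is jointly continuous in $a$ and in its argument, and it is positive strictly between the extreme values of $W$. By compactness, $\Pr[|W-t|\le h/4]\ge h/C$ once $h$ is small.

Round each $p_b$ down to a power value. This changes $W$ by at most $\sum_ba_b/(\sigma n)$, which is at most $h/4$ for suitable $C_0$. Each configuration arises with probability at most $Cn^{-k}$, and the lemma follows. ∎

**Proposition 2.** *For every fixed proper instance, $\operatorname{xc}_d(K)=\Omega(n^2)$.*

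*Proof of Proposition 2.* By Lemma 5 with $t=\delta-h/2$, there are $\Omega(n^{k-1})$ configurations with $\delta-h\le w(y)\le\delta$. Choose an integer $M$ with $M\sigma\min_ba_b>6C_0$, and single out three transmitters. By the pigeonhole principle, $\Omega(n^2)$ of these configurations agree in the levels of the other transmitters and in the residues modulo $M$ of the three remaining levels.

Setting the variables of all other levels to zero defines a face of $K$, which is a GUB knapsack polytope with three classes. In it, changing one level changes the weight by more than $6h$. Hence these $\Omega(n^2)$ configurations are $h$-critical for this face, and Theorem 2 applies. ∎

For $k\ge5$, the higher exponent cannot hold for every proper instance. If the $a_b$ are all equal and the powers are equally spaced in watts, the partial sums in (1) take $O(n)$ values, and the usual dynamic programming network gives size $O(n^2)$. The next result shows that such instances are exceptional.

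**Proposition 3.** *Part 2 of Theorem 1 holds for $\operatorname{xc}_d(K)$.*

*Proof of Proposition 3.* Finitely many closed boxes of proper instances carry all but $\varepsilon/2$ of the probability. Moreover, sets of sufficiently small Lebesgue measure have probability at most $\varepsilon/2$. It therefore suffices to prove the statement, for every $\varepsilon$, when $(a,\delta)$ is uniform on one such box $\Lambda$. The $a_b$ and $\delta$ are then independent and uniform on intervals.

Let $\eta=\gamma n^{-\lfloor k/2\rfloor}$, where $\gamma\in(0,1)$ will be chosen small. Note that $\eta\le h$. The constants below do not depend on $\gamma$.

*Many configurations satisfy (C1).* Let $N_1$ be their number. With $\Delta(t)=\max\{0,1-|t|\}$, define

$$G_r(t)=\frac1{rn^k}\sum_y\Delta\Big(\frac{t-w(y)}r\Big).$$

At $t_0=\delta-\eta/2$, Lemma 5 and the definition give

$$G_h(t_0)\ge c_0/2,\qquad G_{\eta/2}(t_0)\le 2N_1/(\eta n^k).\tag{10}$$

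We compare these two functions. Let $\chi(\xi)=n^{-1}\sum_l\exp(\mathrm i\xi P_l)$. We have $|\mathbb E\exp(\mathrm ia_bs)|\le\min\{1,C/|s|\}\le C|s|^{-1/2}$ and $|P_l-P_{l'}|\ge\sigma|l-l'|/n$. Hence

$$\mathbb E|\chi(a_b\xi)|^2\le\frac1n+\frac C{n^2}\sum_{l\ne l'}\Big(\frac n{|\xi|\,|l-l'|}\Big)^{1/2}\le\frac1n+C|\xi|^{-1/2}.$$

This expectation is also at most 1. By independence, and since $k\ge3$,

$$\mathbb E\prod_b|\chi(a_b\xi)|^2\le C\big(n^{-k}+|\xi|^{-3/2}\big).$$

The Fourier transform $\hat\Delta$ is bounded, Lipschitz and square integrable. So $H(\xi)=\hat\Delta(\eta\xi/2)-\hat\Delta(h\xi)$ satisfies $|H(\xi)|\le C\min\{1,h|\xi|\}$ and $\int|H|^2\le C/\eta$. By Plancherel's theorem,

$$\mathbb E\int|G_{\eta/2}-G_h|^2\,dt\le C\int\big(n^{-k}+|\xi|^{-3/2}\big)|H(\xi)|^2\,d\xi\le C\Big(\frac1{\eta n^k}+\sqrt h\Big).$$

For fixed $\gamma$, the right-hand side tends to zero as $n$ grows. The point $t_0$ is independent of $a$ and has bounded density. Hence $|G_{\eta/2}(t_0)-G_h(t_0)|\le c_0/4$ with probability $1-o(1)$. In that event, (10) gives $N_1\ge c_0\eta n^k/8$.

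*Few of them violate (C2).* Fix $y$. Changing one level changes $w(y)$ by at least $\sigma\min_ba_b/n$, which exceeds $2k\eta$ for small $\gamma$.

Now let $y'$ differ from $y$ in $s$ entries, where $2\le s\le k/2$, and let $j=\max_b|y'_b-y_b|$. Condition on all coefficients except that of one transmitter attaining this maximum. This shows that

$$\Pr\big[|w(y')-w(y)|\le2k\eta\big]\le C\eta n/j.$$

For given $s$ and $j$, there are at most $Cj^{s-1}$ such configurations $y'$. Thus $y$ violates (C2) with probability at most

$$C\eta n\sum_{2\le s\le k/2}\ \sum_{j=1}^nj^{s-2}\le C\eta n^{\lfloor k/2\rfloor}=C\gamma.$$

This event depends only on $a$. Given $a$, condition (C1) holds with probability at most $C\eta$. So the expected number of configurations that satisfy (C1) and violate (C2) is at most $C\gamma\eta n^k$. By Markov's inequality, their number exceeds $c_0\eta n^k/16$ with probability at most $C\gamma$.

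Choose $\gamma$ small and then $n$ large. With probability at least $1-\varepsilon$,

$$N(\eta)\ge c_0\eta n^k/16=(c_0\gamma/16)\,n^{\lceil k/2\rceil},$$

and Theorem 2 applies. ∎

Propositions 1–3 prove Theorem 1.

### 4.2. Extending the range with a fixed step in decibels

Some assumption on the spacing of the powers is necessary. If consecutive values have ratio bounded away from 1, the size is linear for any fixed number of interferers.

**Proposition 4.** *If $P_{l+1}\ge\alpha P_l$ for all $l<n$, where $\alpha>1$, then every instance satisfies*

$$\operatorname{xc}(K)\le\big((k-1)!\,(3+\log_\alpha k)^{k-1}+2k\big)\,n.$$

*Proof of Proposition 4.* Call a feasible configuration *maximal* if no interferer can be raised by one level without violating (1). To count the maximal configurations $y$, fix the level of the server and reveal the interferers one at a time. Let $S$ be the set of those not yet revealed, and let $r\ge0$ be $\delta$ minus the revealed weights.

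Either some $b\in S$ is at level $n$, or maximality gives $\sum_{b\in S}a_bP_{y_b+1}>r$. In the second case, some $b\in S$ satisfies $a_bP_{y_b}\le r$ and $a_bP_{y_b+1}>r/k$. For given $b$ and $r$, at most one such level has $a_bP_{y_b}\le r/k$, and at most $1+\log_\alpha k$ have $a_bP_{y_b}>r/k$. So the next interferer and its level can be chosen from a list of at most $|S|(3+\log_\alpha k)$ pairs. There are thus at most $n\,(k-1)!\,(3+\log_\alpha k)^{k-1}$ maximal configurations.

Introduce $\lambda_y\ge0$ for each maximal $y$, with $\sum_y\lambda_y=1$. Impose $z\ge0$, the GUB equations, and, for every $l\in L$,

$$z_{\beta l}=\sum_{y:\,y_\beta=l}\lambda_y,\qquad\sum_{j\ge l}z_{bj}\le\sum_{y:\,y_b\ge l}\lambda_y\quad(b\ne\beta).$$

Every feasible configuration lies below a maximal one with the same server level, so it lifts to a solution. Conversely, take any solution and draw $y$ with distribution $\lambda$. The level of each interferer $b$ stochastically dominates $(z_{bl})_{l\in L}$, so it can be lowered at random to have exactly this distribution. Lowering interferers preserves feasibility, and hence $z\in K$. ∎

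## 5. Conclusions

When a fixed power range is finely discretized, the linear-size description of the single-interferer polytope has no counterpart for two or more interferers. The same GUB cover inequalities, applied to two halves of the transmitters, nevertheless give a formulation of optimal order $n^{\lceil k/2\rceil}$ for typical instances. No choice of auxiliary variables or of second-order cone constraints improves this order.

The lower bounds are asymptotic in $n$. Their constants deteriorate quickly with $k$, so they give no numerical information for the few tens of levels used in current practice. They also concern exact descriptions, and are compatible with the good computational behavior reported for the single-interferer relaxation. We leave open whether semidefinite formulations with blocks of unbounded order can achieve a smaller exponent.
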